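# A Direct Proof of the Coordination Theorem for Anticipated Responsibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent anticipates passive responsibility for a failure if its plan might lead to a failure that it could have prevented on its own. Parker, Grandi and Lorini proved that if no agent in a finite group anticipates such responsibility for missing a shared goal, then the group attains the goal whenever it is attainable. Here the plan length is fixed and every agent considers the true initial state possible. Their proof passes through a second, coalitional notion of responsibility and two auxiliary theorems. We prove the same statement in one paragraph from the definitions, by the standard technique of changing one agent's plan at a time. We also show that the step we remove is computationally hard. Given a failed plan and a successful one, our argument finds an agent who anticipates passive responsibility in polynomial time. An agent who bears the coalitional form of responsibility cannot in general be found in polynomial time unless P = NP.

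## 1 Introduction

Agents who share a goal but cannot communicate need a rule that each of them can apply alone. Parker, Grandi and Lorini [9] propose a rule based on responsibility: choose a plan under which you cannot turn out to be passively responsible for missing the goal. Their main result [9, Theorem 5], which we call the *coordination theorem*, says that if every agent follows this rule then the goal is reached, provided that some joint plan of the same length reaches it from the true initial state.

The statement mentions only passive responsibility. The original proof also uses *contributive* responsibility, which is defined in terms of what coalitions can guarantee. There is a natural reason for this. When an avoidable failure is overdetermined, nobody is passively responsible for it, whereas somebody is always contributively responsible.

However, the theorem does not require anyone to be responsible in the plan that is actually executed, because anticipation ranges over all plans of the other agents. We therefore start from a *successful* joint plan and let the agents switch, one by one, to the plans they chose. The hypothesis of the theorem says that no such switch can destroy success, and after the last switch we have the chosen joint plan. This proof needs no coalitions and no lemmas.

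Section 2 describes the original proof and credits the ideas we use. Section 3 recalls the model. Section 4 defines passive responsibility and its anticipation, and proves the theorem. Section 5, which the proof does not depend on, compares the two arguments computationally. Section 6 concludes.

## 2 Related Work

The model, the definitions and the theorem are those of Parker et al. [9], who adapt passive responsibility from Lorini et al. [7] and contributive responsibility from Braham and van Hees [1]. Theirs is the only proof of the theorem that we know of in the literature. It supposes that the chosen plan fails although success is possible, and then takes three steps.

1. In a descending chain of coalitions, it locates one that guarantees failure but ceases to do so when one member is removed. That member is contributively responsible [9, Theorem 1].
2. It infers that this agent anticipates contributive responsibility [9, Theorem 2].
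3. It converts anticipated contributive responsibility into anticipated passive responsibility, by inserting the agent's plan into a successful plan supplied by the smaller coalition [9, Theorem 2].

Our proof retains the pass through the agents from step 1 and the insertion from step 3. We apply the insertion repeatedly to a single successful plan, so the question of what a coalition guarantees never arises.

De Giacomo et al. [3, Theorem 1 of the preprint] study one agent acting against an environment. They show that a strategy avoids anticipated passive responsibility for a failure exactly when it is dominant for the goal. Seen this way, the coordination theorem is a form of the folklore fact that dominant strategies jointly maximise a common payoff. The replacement argument below is the usual way to see that fact, and the same pattern is known in cryptography as a hybrid argument, commonly traced to Goldwasser and Micali [6]. We claim no novelty for the technique, and compared with a proof via dominance we save only the translation. Our contribution is to show that it replaces all three steps above, and that step 1 solves a harder problem than the theorem requires.

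Damm and Finkbeiner [2] obtain a related result in distributed synthesis, where dominant strategies compose for safety specifications. Composition can fail there for liveness specifications (see Finkbeiner and Passing [5]). Their setting involves reactive processes and infinite executions, while the theorem considered here concerns finite plans and places no restriction on the goal formula.

## 3 Model

This section recalls the framework of [9].

### 3.1 Agents, Actions and Histories

Let $\mathit{Agt}=\{1,\dots,n\}$ be the set of agents, $\mathit{Prop}$ a countable set of propositions and $\mathit{Act}$ a finite set of actions, including an action $\mathit{Skip}$ with no effects. A *state* is a subset of $\mathit{Prop}$. A *$k$-history* specifies a state at each time $0,\dots,k$ and an action for each agent at each time $0,\dots,k-1$. The atom $do(i,a)$ holds at time $t$ if $t<k$ and agent $i$ performs $a$ at $t$.

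An *action theory* $\gamma$ gives, for each agent $i$, action $a$ and proposition $p$, two Boolean combinations $\gamma^+(i,a,p)$ and $\gamma^-(i,a,p)$ of propositions and $do$-atoms. These are the conditions under which $i$'s performing $a$ makes $p$ true and false respectively. A proposition keeps its value if no effect applies to it or if the effects conflict. A history is *$\gamma$-compatible* if each of its transitions follows this rule. In particular, the current state and the agents' actions determine the next state.

### 3.2 Joint Plans and Planning Domains

An *individual $k$-plan* is a sequence of $k$ actions. A *joint $k$-plan* is any tuple $\Pi=(\pi_1,\dots,\pi_n)$ of individual $k$-plans. Executing $\Pi$ from a state $s$ generates a unique $\gamma$-compatible $k$-history $H^{\Pi,s,\gamma}$. Conversely, every $\gamma$-compatible $k$-history is generated from its first state by the joint plan that lists its actions.

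**Definition 1 (Planning Domain).** A partial information multi-agent planning domain (PPD) is a tuple $\nabla=(\gamma,s_0,(S_i)_{i\in \mathit{Agt}})$ consisting of an action theory, the true initial state, and the set $S_i$ of initial states that each agent $i$ considers possible. As in [9, Section 4.2], $s_0\in S_i$ for every $i$.

Throughout, $k$ is arbitrary and all plans under comparison have length $k$. A history is *compatible with $\nabla$* if it is a $\gamma$-compatible $k$-history starting at $s_0$. This phrase is left undefined in [9]. Our reading is the one that the original proof relies on, and Appendix A.1 shows that the theorem becomes false if other initial states or other lengths are admitted.

### 3.3 Linear Temporal Logic

Goals are formulas of linear temporal logic over finite traces, $\mathrm{LTL}_f$ [4]. They are built from propositions and $do$-atoms using Boolean connectives and the usual operators "next" ($\mathsf X$) and "until" ($\mathsf U$). For instance, $\mathsf X\varphi$ holds at time $t$ if $t<k$ and $\varphi$ holds at $t+1$. We write $H\models\omega$ if $\omega$ holds in $H$ at time $0$.

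Given $\nabla$ and a goal $\omega$, we say that a joint plan $\Pi$ *succeeds* if $H^{\Pi,s_0,\gamma}\models\omega$, and that it *fails* otherwise.

## 4 Formalising Responsibility

Let $\nabla$ be a PPD and $\varphi$ an $\mathrm{LTL}_f$-formula. The next two definitions are Definitions 3 and 6 of [9], the latter in the case of passive responsibility.

### 4.1 Causal Responsibility

**Definition 2 (Passive Responsibility).** Agent $i$ bears *Causal Passive Responsibility* (CPR) for $\varphi$ in $(\Pi,s)$ if $H^{\Pi,s,\gamma}\models\varphi$, and $H^{\Pi',s,\gamma}\not\models\varphi$ for some joint plan $\Pi'$ that differs from $\Pi$ only in the plan of $i$.

In words, $\varphi$ happens, and a change of plan by $i$ alone would have stopped it.

### 4.2 Anticipating Responsibility

**Definition 3 (Anticipated Responsibility).** Agent $i$ *anticipates* CPR for $\varphi$ in an individual plan $\pi$ if $i$ bears CPR for $\varphi$ in $(\Pi,s)$ for some $s\in S_i$ and some joint plan $\Pi$ whose $i$-th component is $\pi$.

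The other components of $\Pi$ are arbitrary. They need not be the plans that the other agents actually choose.

### 4.3 Responsibility Anticipation in Plan Selection

We now prove the coordination theorem.

**Theorem 1** ([9, Theorem 5]). *Let $\nabla=(\gamma,s_0,(S_i)_{i\in \mathit{Agt}})$ be a PPD, $\omega$ an $\mathrm{LTL}_f$-formula and $\Pi=(\pi_1,\dots,\pi_n)$ a joint $k$-plan. Suppose that no agent $i$ anticipates CPR for $\neg\omega$ in $\pi_i$. Then either every $k$-history compatible with $\nabla$ satisfies $\neg\omega$, or $H^{\Pi,s_0,\gamma}\models\omega$.*

*Proof.* Suppose that some compatible history satisfies $\omega$, and let $(\sigma_1,\dots,\sigma_n)$ be the joint plan that generates it. For $0\le i\le n$ put

$$\Pi_i=(\pi_1,\dots,\pi_i,\sigma_{i+1},\dots,\sigma_n).$$

Then $\Pi_0$ succeeds. If $\Pi_n=\Pi$ fails, there is an $i$ such that $\Pi_{i-1}$ succeeds and $\Pi_i$ fails. These two plans differ only in the plan of $i$, so $i$ bears CPR for $\neg\omega$ in $(\Pi_i,s_0)$. Since the $i$-th component of $\Pi_i$ is $\pi_i$ and $s_0\in S_i$, agent $i$ anticipates CPR for $\neg\omega$ in $\pi_i$, contrary to the hypothesis. ∎

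## 5 Computing Responsibility

Both proofs start from an avoidable failure and single out an agent. In this section we show that ours demands less of that agent, so it is not simply the original proof with its lemmas written inline.

### 5.1 Contributive Responsibility

A coalition $J\subseteq \mathit{Agt}$ *guarantees* $\varphi$ in $\Pi$ if $H^{\Pi',s_0,\gamma}\models\varphi$ for every joint plan $\Pi'$ that agrees with $\Pi$ on $J$. The following is equivalent to [9, Definition 4].

**Definition 4 (Contributive Responsibility).** Agent $i$ bears *Causal Contributive Responsibility* (CCR) for $\varphi$ in $\Pi$ if some coalition $J$ containing $i$ guarantees $\varphi$ in $\Pi$, while $J\setminus\{i\}$ does not.

The agent found by the original proof always bears CCR for the failure. The agent found by ours need not.

**Example 1 (Moving a Table).** Two agents have one time step to move a table. They can lift it together, or agent 2 can drag it alone:

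$$\omega=\big(do(1,\mathit{Lift})\wedge do(2,\mathit{Lift})\big)\vee do(2,\mathit{Drag}).$$

The plan $\Pi=(\mathit{Skip},\mathit{Skip})$ fails. Starting from the successful plan $\Pi_0=(\mathit{Lift},\mathit{Lift})$, our proof stops at $\Pi_1=(\mathit{Skip},\mathit{Lift})$ and shows that agent 1 anticipates CPR for $\neg\omega$. However, agent 1 does not bear CCR for $\neg\omega$ in $\Pi$. The coalition $\{1\}$ does not guarantee failure, since agent 2 could drag the table. The coalition $\{1,2\}$ does guarantee failure, but so does $\{2\}$.

### 5.2 Complexity Results

A *failure instance* consists of a PPD over finitely many propositions, a goal $\omega$, a joint $k$-plan $\Pi=(\pi_1,\dots,\pi_n)$ that fails and a joint $k$-plan $\Sigma$ that succeeds, all written out explicitly. The following two results are proved in Appendix A.2.

**Proposition 1.** *Given a failure instance, one can find an agent $i$ who anticipates CPR for $\neg\omega$ in $\pi_i$, together with two joint plans witnessing this, by evaluating at most $\lceil\log_2 n\rceil$ joint plans. This takes polynomial time.*

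**Proposition 2.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every failure instance, an agent who bears CCR for $\neg\omega$ in $\Pi$. This holds even with two agents.*

Thus our proof translates directly into an efficient algorithm, whereas step 1 of the original proof has no efficient implementation unless P = NP.

## 6 Conclusions and Future Work

We have proved the coordination theorem of [9] using only the two notions that occur in its statement, passive responsibility and its anticipation. Contributive responsibility remains useful for attributing overdetermined outcomes, but it is not needed to explain why anticipation coordinates agents.

One direction for future work is the stochastic model of Mu and Oren [8]. There, passive responsibility compares a plan that surely fails with one that surely succeeds. An intermediate plan $\Pi_i$ may do neither, so our argument does not apply as it stands. It would be interesting to know which notions of anticipation support coordination in that setting.

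## A Supplementary Material

The proof of Theorem 1 uses nothing from this appendix.

### A.1 Model

We show that the first alternative of Theorem 1 must refer to histories that start at $s_0$ and have the same length as $\Pi$. In both cases below there are two agents, no action has any effect, $s_0=\emptyset$, and $\Pi$ is any joint $1$-plan.

*Other initial states.* Let $S_1=S_2=\{\emptyset,\{p\}\}$ and $\omega=p$. The truth of $\omega$ depends only on the initial state, so nobody anticipates CPR for $\neg\omega$. Yet $\Pi$ fails, while every history starting at $\{p\}$ satisfies $\omega$.

*Other lengths.* Let $S_1=S_2=\{s_0\}$ and $\omega=\mathsf X\mathsf X\top$. Fixing either agent's plan fixes the length of the joint plan, and every $1$-history falsifies $\omega$, so nobody anticipates CPR for $\neg\omega$. Yet $\Pi$ fails, while every $2$-history satisfies $\omega$.

### A.2 Complexity Results

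*Proof of Proposition 1.* Form $\Pi_0=\Sigma,\dots,\Pi_n=\Pi$ as in the proof of Theorem 1. Maintain indices $l<r$ such that $\Pi_l$ succeeds and $\Pi_r$ fails, starting with $l=0$ and $r=n$. While $r-l>1$, evaluate $\Pi_m$ for $m=\lfloor(l+r)/2\rfloor$, and set $l=m$ if it succeeds and $r=m$ otherwise. After at most $\lceil\log_2 n\rceil$ evaluations we have $l=r-1$. As in Theorem 1, the plans $\Pi_{r-1}$ and $\Pi_r$ witness that agent $r$ anticipates CPR for $\neg\omega$ in $\pi_r$.

To evaluate a plan, simulate its $k$ steps and then compute the truth value of each subformula of $\omega$ at each of the $k+1$ times. This takes polynomial time. ∎

The next proof adapts Selman's self-reduction argument that SAT is not P-selective unless P = NP [10]. We give it in full.

*Proof of Proposition 2.* Suppose that such an algorithm exists for two agents. We use it to decide SAT. Let $\varphi$ be a propositional formula in the variables $x_0,\dots,x_{k-1}$, where $k\ge1$. Let $\varphi_1$ and $\varphi_2$ be the results of replacing $x_0$ by $\bot$ and by $\top$ respectively.

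Take two agents, $\mathit{Act}=\{\mathit{Skip},a\}$, an action theory with no effects, $s_0=\emptyset$ and $S_1=S_2=\{s_0\}$. Write $d_i$ for $do(i,a)$. Let $\psi_i$ be $\varphi_i$ with each $x_t$, for $1\le t<k$, replaced by $\mathsf X^t d_i$. Put

$$\omega=(d_1\wedge d_2)\vee(d_1\wedge\psi_1)\vee(d_2\wedge\psi_2).$$

The $k$-plan $\Pi$ in which both agents always skip fails, and the $k$-plan $\Sigma$ in which both always perform $a$ succeeds. This is a failure instance, and it can be built in polynomial time.

If the agent other than $i$ always skips, then $\omega$ reduces to $d_i\wedge\psi_i$. The actions of $i$ at times $1,\dots,k-1$ can encode any assignment to $x_1,\dots,x_{k-1}$. Hence

$$(\ast)\qquad i\text{ can achieve success by deviating alone from }\Pi\iff\varphi_i\text{ is satisfiable.}$$

Let $i$ be the agent returned by the algorithm and $j$ the other agent. We claim that $\varphi_i$ is satisfiable if and only if $\varphi$ is. The "only if" direction is immediate. For the converse, suppose that $\varphi$ is satisfiable, and let $J$ be a coalition witnessing that $i$ bears CCR for $\neg\omega$ in $\Pi$.

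- If $J=\{1,2\}$, then $\{j\}$ does not guarantee failure. So $i$ can achieve success by deviating alone, and $\varphi_i$ is satisfiable by $(\ast)$.
- If $J=\{i\}$, then $\{i\}$ guarantees failure. So $j$ cannot achieve success by deviating alone, and $\varphi_j$ is unsatisfiable by $(\ast)$. Since $\varphi$ is satisfiable, $\varphi_i$ must be.

Replacing $\varphi$ by $\varphi_i$ therefore removes one variable, without lengthening the formula or changing whether it is satisfiable. After $k$ rounds no variables remain and the formula can be evaluated directly. This decides SAT in polynomial time, so P = NP. ∎
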